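# Eigenfunctions of Linsker's layered network: A short derivation from polynomial degree and symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

Davey, Grayden and Burkitt (2018) obtained the eigenfunctions and eigenvalues of the continuum learning equation for Linsker's three-layer network with uniform cell density and Gaussian connectivity. This paper gives a short, self-contained proof of that result, including completeness. When the homeostatic constant $k_2$ is zero, completing one square shows that the learning operator preserves the degree of a polynomial multiplying a suitable Gaussian. Symmetry of the kernel then yields the polar and Cartesian eigenfunctions together, with no Bessel function, generating function or Mehler formula. For non-zero real $k_2$, one further integral reduces the problem exactly to a scalar equation. This reduction also corrects the first-order perturbation formulas of Davey et al.

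## 1 Introduction

Linsker (1986) showed that Hebbian learning in a layered network can turn unstructured noise into structured receptive fields. While the weights remain within their bounds, their growth is governed by a linear integral operator. The mathematical problem is to diagonalise that operator.

MacKay and Miller (1990) described its first few eigenfunctions. They observed that the homeostatic constant $k_2$ does not affect modes of zero mean weight, and that it can change which mode grows fastest. Wimbauer et al. (1998) found all the Cartesian eigenfunctions for $k_2=0$. Fumarola et al. (2022) form angular modes from combinations of these.

Davey et al. (2018) gave the general solution in polar coordinates. They expand the kernel in a power series, integrate each power of a cosine, and resum the result as a Bessel function. A Laguerre ansatz is then checked using an integral evaluated by computer algebra. The Cartesian solution requires a second calculation, and non-zero $k_2$ is treated perturbatively.

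An operator equivalent to the case $k_2=0$ occurs in statistics (Zhu et al., 1998). Gkoumas et al. (2026) treat it in one dimension. Ebner et al. (2026, Propositions 4.1 and 4.2) give complete Cartesian and polar eigenbases in all dimensions. Both papers rely on Mehler's (1866) bilinear summation formula for Hermite polynomials.

The proof given here replaces these calculations with a comparison of degrees. It combines two classical ideas. The first is division by the leading eigenfunction, which turns a Gaussian kernel into an Ornstein–Uhlenbeck transition kernel. The second is that a symmetric operator acting by a scalar on the top-degree part of each polynomial has orthogonal polynomials as eigenfunctions. Khare and Zhou (2009, Lemma 3.2), the closest precedent for the method, state this for reversible Markov chains and trace the use of degree preservation to population genetics. Their examples include Gaussian autoregression. The contribution here is to combine these ideas into a direct proof of the polar theorem. Both are proved below in the form needed.

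Section 2 specifies the eigenvalue problem. Section 3 states its solution, first for $k_2=0$ and then for all other real $k_2$. Section 4 compares the argument with earlier ones, and the appendices contain the proofs.

## 2 Methods

### 2.1 Network specification

Independent noise in layer $A$ drives layer $B$, which drives layer $C$. Cells are evenly distributed in each layer. Write $G_s(x)=(\pi s)^{-1}e^{-|x|^2/s}$ for $x\in\mathbb R^2$. The connection densities from $A$ to $B$ and from $B$ to $C$ are $G_{a^2}$ and $G_{b^2}$, where the radii $a=\sigma^{AB}$ and $b=\sigma^{BC}$ are arbitrary positive numbers.

With equal weights from $A$ to $B$, the covariance of two layer $B$ cells is proportional to the overlap of their connection densities. Variances add under convolution, so

$$
\int_{\mathbb R^2}G_s(u-x)\,G_t(u-y)\,du=G_{s+t}(x-y). \tag{1}
$$

The normalised covariance is therefore $e^{-|x-y|^2/(2a^2)}$.

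### 2.2 Learning dynamics

The eigenvalue problem posed by Davey et al. for the weights onto a layer $C$ cell is

$$
\lambda w(x)=A\int_{\mathbb R^2}\Big(e^{-|x-y|^2/(2a^2)}+k_2\Big)\,e^{-(|x|^2+|y|^2)/b^2}\,w(y)\,dy,\qquad A=(\pi b^2)^{-2}. \tag{2}
$$

The learning rate has been absorbed into $\lambda$. The other homeostatic constant, $k_1$, is an additive drive and does not enter this problem.

From now on, lengths are measured in units of $a$. Eq. (2) becomes $Tw=\lambda w$, where

$$
Tw=Aa^2\big(Kw+k_2\langle w,\rho\rangle\rho\big),\qquad
K(x,y)=\rho(x)\,e^{-|x-y|^2/2}\rho(y),\qquad
\rho(x)=e^{-a^2|x|^2/b^2}. \tag{3}
$$

Here $K$ denotes both a kernel and its integral operator, and $\langle f,g\rangle=\int f\bar g$ is the inner product of $L^2(\mathbb R^2)$. The kernels are real, symmetric and square integrable, so $K$ and $T$ are compact and self-adjoint. Any bounded solution with $\lambda\ne0$ is dominated by a multiple of $\rho$ and so belongs to $L^2$.

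The solution involves three constants,

$$
\gamma=\sqrt{1+\frac{b^2}{a^2}},\qquad
q=\frac{\gamma-1}{\gamma+1}\in(0,1),\qquad
C=\frac{2q}{1-q^2}=\frac{b^2}{2a\sqrt{a^2+b^2}}. \tag{4}
$$

## 3 Radial eigenfunctions of the learning equation

### 3.1 The simplified learning equation

For integers $m,n\ge0$, the Laguerre polynomial $L_n^m$ is defined by

$$
t^me^{-t}L_n^m(t)=\frac1{n!}\frac{d^n}{dt^n}\big(t^{n+m}e^{-t}\big). \tag{5}
$$

It has degree $n$ and leading coefficient $(-1)^n/n!$. In polar coordinates, for $l\ge n\ge0$, put

$$
v_{l,n}(r,\theta)=\sqrt{\frac{n!}{\pi\,l!\,C^{\,l-n+1}}}\;r^{l-n}L_n^{l-n}\!\Big(\frac{r^2}{C}\Big)\,e^{-r^2/(2C)}\,e^{i(l-n)\theta},
\qquad v_{n,l}=\overline{v_{l,n}}. \tag{6}
$$

**Theorem 1.** *Let $a,b>0$ and $k_2=0$. The functions $v_{l,n}$, $l,n\ge0$, form an orthonormal basis of $L^2(\mathbb R^2)$, and*

$$
Tv_{l,n}=\lambda_{l,n}v_{l,n},\qquad \lambda_{l,n}=2\pi Aa^2q^{\,l+n+1}. \tag{7}
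$$

*With $H_j$ the Hermite polynomials, the functions*

$$
h_{j,k}(x)=\frac{H_j(x_1/\sqrt C)\,H_k(x_2/\sqrt C)}{\sqrt{\pi C\,2^{j+k}j!\,k!}}\;e^{-|x|^2/(2C)},\qquad j,k\ge0, \tag{8}
$$

*form a second orthonormal eigenbasis, with eigenvalues $2\pi Aa^2q^{\,j+k+1}$.*

The proof is in Appendix A.1, with the Cartesian case in Appendix B. It follows that there are no other eigenvalues. The polar functions with $l+n=N$ and the Cartesian functions with $j+k=N$ span the same eigenspace, of dimension $N+1$. The leading eigenfunction is the positive Gaussian $v_{0,0}$, and the real and imaginary parts of Eq. (6) give the cosine and sine modes.

Up to normalisation, these are the eigenfunctions of Davey et al. Their Appendix C.1 arrives at the eigenvalue $2\pi Aa^2\big(C\alpha/(C+\alpha)\big)^{l+n+1}$, where $\alpha=b^2/(2a^2+b^2)$. This agrees with Eq. (7), because $1/\alpha+1/C=1/q$. Their summary formula contains two misprints: it omits the factor $a^2$, and it has $a^2+b^2$ in place of $2a^2+b^2$.

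### 3.2 The full learning equation

The homeostatic term in Eq. (3) has rank one, so it can be treated exactly by the standard secular equation (Golub, 1973). Ebner et al. (2026) and Gkoumas et al. (2026) use the same device for other finite-rank changes to the Gaussian kernel.

**Theorem 2.** *Let $a,b>0$, let $k_2\neq0$ be real, and put $\kappa=\gamma k_2$.*

*(i) An orthogonal eigenbasis for $T$ consists of the functions $v_{l,n}$ with $l\ne n$, whose eigenvalues remain $\lambda_{l,n}$, together with one circularly symmetric function $w_\mu$ for each real root $\mu\notin\{0,1,q^2,q^4,\dots\}$ of $\kappa F(\mu)=1$. Here*

$$
F(\mu)=\sum_{j\ge0}\frac{q^{2j}}{\mu-q^{2j}},\qquad
w_\mu=\sum_{j\ge0}\frac{(-q)^j}{\mu-q^{2j}}\,v_{j,j}, \tag{9}
$$

*and the eigenvalue of $w_\mu$ is $\mu\lambda_{0,0}$.*

*(ii) For fixed $a,b,n$ and $k_2\to0$, the eigenvalue and suitably scaled eigenfunction that continue $\lambda_{n,n}$ and $v_{n,n}$ are*

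$$
\lambda_{n,n}(1+\kappa)+O(\kappa^2),\qquad
v_{n,n}+\kappa\sum_{j\ne n}\frac{(-q)^{n+j}}{q^{2n}-q^{2j}}\,v_{j,j}+O(\kappa^2), \tag{10}
$$

*where the second error is measured in $L^2$.*

*(iii) The eigenvalue of the bi-lobed pair $v_{1,0},v_{0,1}$ strictly exceeds that of every other member of the basis if and only if*

$$
k_2<0\quad\text{and}\quad \gamma|k_2|(1-S)>1,\qquad\text{where } S=\sum_{j\ge1}\frac{q^{2j+1}}{1-q^{2j+1}}. \tag{11}
$$

The proof is in Appendix A.2. Theorem 2 confirms the qualitative conclusions of Davey et al. about the eigenvalues. Only those with $l=n$ move, and their first-order shifts have the sign of $k_2$ and decrease in size with the order. A sufficiently negative $k_2$ makes the bi-lobed modes dominant, provided that $S<1$.

Two of their quantitative statements do not hold as printed, and Eq. (10) replaces them. First, the eigenfunctions with $l=n$ do change at first order, through off-diagonal terms that their derivation discards as small. Second, the first-order eigenvalue shift is $Aa^2k_2|\langle v_{n,n},\rho\rangle|^2=\gamma k_2\lambda_{n,n}$, which involves the square of an integral. Their hypergeometric expression comes instead from integrating the square of the eigenfunction.

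## 4 Discussion

Each route to Theorem 1 needs the orthogonality and completeness of a polynomial family, proved here in Steps 2 and 3 of Appendix A.1. The routes differ in how they establish the eigenvalue equation.

- The polar calculation of Davey et al. needs an angular expansion, a resummation and a Bessel–Laguerre integral.
- The procedure of Wimbauer et al., as followed in Appendix D of Davey et al., integrates the kernel against the Hermite generating function and compares coefficients. The result must then be transferred to polar coordinates.
- The route of Ebner et al. needs that transfer as well as Mehler's formula, which is itself the eigenfunction expansion of the kernel and requires its own proof.

Here that work is done by Eqs. (13)–(15). The only integral evaluated there is the total mass of a Gaussian, and the kernel is never integrated against a particular Laguerre or Hermite polynomial. The argument identifies each eigenspace before coordinates are chosen, so no transfer between bases is needed.

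The theorems concern the linear equation with uniform cell density. Davey et al. also let the connection radius grow with eccentricity. Their shared-input formula for that model is Eq. (1) with $s=a^2|x|^2$ and $t=a^2|y|^2$, multiplied by the squared number of inputs. Their finding of radial orientation selectivity in that model is numerical, and no proof of it is claimed here.

## Appendix

## A Derivation of the radial eigenfunctions

### A.1 Simplified learning equation

Let $\phi(x)=e^{-|x|^2/(2C)}$. Let $V_N$ be the space of functions $p\phi$, where $p$ is a complex polynomial in $x_1,x_2$ of total degree at most $N$. Set $V_{-1}=\{0\}$.

**Step 1. If $v\in V_N$ is orthogonal to $V_{N-1}$, then $Kv=2\pi q^{N+1}v$.**

By Eq. (4), $4a^2/b^2=q^{-1}+q-2$ and $2/C=q^{-1}-q$. Hence

$$
\frac{\rho(x)}{\phi(x)}=e^{(1-q)|x|^2/2},\qquad \rho(y)\phi(y)=e^{(1-1/q)|y|^2/2}. \tag{12}
$$

Multiplying these two expressions by $e^{-|x-y|^2/2}$ completes a square:

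$$
K(x,y)\,\phi(y)=\phi(x)\,e^{-|y-qx|^2/(2q)}. \tag{13}
$$

The substitution $y=qx+u$ now gives

$$
K(p\phi)(x)=\phi(x)\int_{\mathbb R^2}p(qx+u)\,e^{-|u|^2/(2q)}\,du. \tag{14}
$$

If $\deg p\le N$, then $p(qx+u)-q^Np(x)$ has degree less than $N$ in $x$. The Gaussian in Eq. (14) has mass $2\pi q$. So the self-adjoint operator $D=K-2\pi q^{N+1}I$ maps $V_N$ into its subspace $V_{N-1}$. In particular $D^2v\in V_{N-1}$, and

$$
\|Dv\|^2=\langle v,D^2v\rangle=0. \tag{15}
$$

**Step 2. The $v_{l,n}$ are orthonormal, and Step 1 applies to them with $N=l+n$.**

Let $f$ be a polynomial, or $f(t)=e^{ct}$ with $c<1$. Using Eq. (5) and integrating by parts $n$ times, with vanishing boundary terms, gives

$$
\int_0^\infty f(t)\,L_n^m(t)\,t^me^{-t}\,dt=\frac{(-1)^n}{n!}\int_0^\infty f^{(n)}(t)\,t^{n+m}e^{-t}\,dt. \tag{16}
$$

This equals $0$ when $f$ is a polynomial of degree less than $n$, and $(n+m)!/n!$ when $f=L_n^m$. With $t=r^2/C$, the area element is $\tfrac C2\,dt\,d\theta$. Eq. (16) therefore shows that the functions in Eq. (6) with a common angular frequency are orthonormal. Those with different frequencies are orthogonal by integration over $\theta$.

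Since $r^me^{\pm im\theta}=(x_1\pm ix_2)^m$, we have $v_{l,n}\in V_{l+n}$. There are exactly as many $v_{l,n}$ with $l+n\le N$ as there are monomials $x_1^lx_2^n$ of degree at most $N$, so they form a basis of $V_N$. Each $v_{l,n}$ is thus orthogonal to $V_{l+n-1}$. As $T=Aa^2K$, Step 1 gives Eq. (7).

**Step 3. The $v_{l,n}$ are complete.**

This is the usual Fourier argument. Suppose that $w\in L^2$ is orthogonal to every $v_{l,n}$, and hence to every $V_N$. For each $\xi\in\mathbb R^2$, the function $|w|\phi\,e^{|\xi||x|}$ is integrable by the Cauchy–Schwarz inequality. Dominated convergence gives

$$
\int_{\mathbb R^2}w\phi\,e^{-i\xi\cdot x}\,dx=\sum_{k\ge0}\frac{(-i)^k}{k!}\big\langle w,(\xi\cdot x)^k\phi\big\rangle=0.
$$

An integrable function whose Fourier transform vanishes is zero almost everywhere. Thus $w\phi=0$, and so $w=0$. ∎

### A.2 Full learning equation

**Part (i).** For $l\ne n$, integration over $\theta$ gives $\langle v_{l,n},\rho\rangle=0$, so these eigenpairs do not depend on $k_2$. Their orthogonal complement $R$ is invariant under $T$. By Theorem 1, it is the closed span of the $v_{j,j}$.

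With $t=r^2/C$, Eq. (12) reads $\rho\phi=e^{-t/(1+q)}$. Apply Eq. (16) with $m=0$ and $f(t)=e^{qt/(1+q)}$ to obtain

$$
\langle\rho,v_{j,j}\rangle=\sqrt{\pi C}\int_0^\infty L_j^0(t)\,e^{-t/(1+q)}\,dt=\sqrt{\pi C}\,(1+q)(-q)^j=\sqrt{2\pi q\gamma}\,(-q)^j. \tag{17}
$$

The last equality uses $\gamma=(1+q)/(1-q)$. For a non-zero $w=\sum_jc_jv_{j,j}$ in $R$, the equation $Tw=\mu\lambda_{0,0}w$ is therefore equivalent to

$$
(\mu-q^{2j})\,c_j=\kappa s\,(-q)^j\quad\text{for all } j\ge0,\qquad s=\sum_{j\ge0}(-q)^jc_j. \tag{18}
$$

If $s=0$, at most one $c_j$ is non-zero, and $s=0$ forces that one to vanish too. Hence $s\ne0$. Eq. (18) then shows that $\mu\ne q^{2j}$ for every $j$ and that $w=\kappa s\,w_\mu$. Square summability of the $c_j$ excludes $\mu=0$. Substituting into the definition of $s$ gives $\kappa F(\mu)=1$.

Conversely, a root outside the closed set $\{0,1,q^2,\dots\}$ lies at a positive distance from that set. So $w_\mu\in R$, and its coefficients satisfy Eq. (18) with $s=1/\kappa$.

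This lists all eigenfunctions in $R$, one for each eigenvalue up to scale. They form an orthogonal basis of $R$, because a compact self-adjoint operator on a Hilbert space has an orthonormal eigenbasis.

**Part (ii).** Near $\mu=q^{2n}$, the function $F$ is $q^{2n}/(\mu-q^{2n})$ plus an analytic function. So $1/F$ extends analytically to that point, with value $0$ and derivative $q^{-2n}$. Inverting $\kappa=1/F(\mu)$ locally gives

$$
\mu=q^{2n}(1+\kappa)+O(\kappa^2).
$$

Multiply $w_\mu$ by $(\mu-q^{2n})/(-q)^n=\kappa(-q)^n+O(\kappa^2)$. The coefficient of $v_{n,n}$ becomes $1$. The denominators with $j\ne n$ stay uniformly away from zero, so replacing $\mu$ by $q^{2n}$ in them costs $O(\kappa^2)$ in $L^2$. This proves Eq. (10).

**Part (iii).** Among the modes with $l\ne n$, the largest eigenvalue is $q\lambda_{0,0}$, attained only by the bi-lobed pair. It remains to decide when every root $\mu$ is less than $q$.

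By Eq. (9), $F$ decreases strictly from $+\infty$ to $0$ on $(1,\infty)$, and from $+\infty$ to $-\infty$ on $(q^2,1)$. If $\kappa>0$, there is a root greater than $1$. If $\kappa<0$, the largest root is the unique one in $(q^2,1)$, and it is less than $q$ exactly when $F(q)<1/\kappa$. Finally,

$$
F(q)=-\frac1{1-q}+\frac q{1-q}+S=S-1,
$$

which gives Eq. (11). ∎

## B Derivation of the Cartesian eigenfunctions

By definition, $H_j$ has degree $j$ and positive leading coefficient, and

$$
\int_{\mathbb R}H_j(t)H_k(t)\,e^{-t^2}\,dt=\sqrt\pi\,2^jj!\,\delta_{jk}
$$

(Szegő, 1975, Section 5.5). So the $h_{j,k}$ are orthonormal, and $h_{j,k}\in V_{j+k}$. By the count in Step 2, those with $j+k\le N$ form a basis of $V_N$. Step 1 gives their eigenvalues, and Step 3 gives their completeness. ∎
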